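# Limits of Lagrangean Decomposition for Robust Spanning Trees with Random Scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much the Lagrangean decomposition approach of Baumann, Buchheim, and Ilyina can achieve for the min-max spanning tree problem on complete graphs with $n\to\infty$ vertices and a fixed number $k\ge2$ of random scenarios. The costs follow a continuous version of their test instances: uniform nominal costs are perturbed independently and uniformly by up to a fixed percentage below 100. With high probability, exactly solved subproblems and optimal multipliers close only a fraction $1/4+o(1)$ of the integrality gap, for every $k$. The smallest branch and bound-tree that proves optimality by branching on variables has $n^{(k-1)/2+o(1)}$ leaves, against at least $n^{k-1-o(1)}$ with LP bounds. We also find the exact exponent for closing any intermediate fraction of the gap. Restricting the multipliers to the cone generated by the scenarios, which had been claimed to be lossless, removes essentially the whole improvement of the root bound.

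## 1 Introduction

When the costs in a combinatorial problem are uncertain, a common precaution is to collect possible cost vectors in a set $\mathcal U=\{c_1,\dots,c_k\}$ and to guard against the worst of them. For a feasible set $X\subseteq\{0,1\}^E$, this leads to the problem

$$OPT=\min_{x\in X} f(x),\qquad f(x)=\max_{1\le j\le k}c_j^\top x. \tag{R}$$

For spanning trees, it is *NP*-hard already if $k=2$ [1].

Baumann, Buchheim, and Ilyina [4] solve (R) by branch and bound. Their bound $LD$ comes from a Lagrangean decomposition [12] into an unconstrained binary min-max problem and a linear problem over $X$. It is at least as strong as the bound $LP$ obtained by minimizing $f$ over $\operatorname{conv}(X)$. Since the unconstrained subproblem is *NP*-hard, they relax it in their two-scenario experiments, which reduces the Lagrangean dual to $LP$. This leaves open what the method could achieve with exact subproblems, optimal multipliers, and the best possible branching rule. We answer this question asymptotically for spanning trees, the two-scenario application in which their method outperformed CPLEX.

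**Random Integer Programs** For random knapsack problems with $n$ items, the integrality gap has order $\log^2 n/n$, as shown by Lueker [15] and by Goldberg and Marchetti-Spaccamela [11]. The upper bound was extended to a fixed number of constraints by Dyer and Frieze [10], and to much wider classes of distributions by Borst et al. [6]. Dey et al. [8] derive polynomial bounds on the size of branch and bound-trees by counting solutions of small reduced cost. More recently, Dey et al. [9] analyzed dual decomposition for random two-stage packing problems, also by way of the integrality gap. We use the reduced cost viewpoint of these papers throughout. However, estimates up to constant factors cannot answer our question, because $LP$ and $LD$ turn out to leave gaps of the same order.

**Random Subset Sums** Subset sums of $N$ random numbers approximate a central target with an error of about $2^{-N}$; see Karmarkar et al. [14]. Borst et al. [6], building on the Fourier method of Hoberg and Rothvoss [13], obtain exponentially small errors in higher dimensions. For fixed dimension, we prove a version with the optimal constant in the exponent. It holds for all fractional points of sufficient entropy simultaneously, and it writes each of them as an exact convex combination of its roundings. The uniformity allows us to handle branching rules that may inspect the entire instance.

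**Our Contribution** Consider the complete graph on $n$ vertices with costs $c_{j,e}=t_e\xi_{j,e}$. Here $t_e$ is uniform in $[0,1]$, $\xi_{j,e}$ is uniform in $[1-\delta,1+\delta]$, and all these variables are independent. For fixed $k\ge2$ and $0<\delta<1$, the following statements hold with probability tending to one.

- The decomposition closes one quarter of the gap: $LD-LP=(\frac14+o(1))(OPT-LP)$.
- To close a fixed fraction $\varphi\in[\frac14,1]$ of the gap by branching on variables,
$$n^{(k-1)(\sqrt\varphi-1/2)+o(1)}$$
leaves are necessary and sufficient. With LP bounds, at least $n^{(k-1)\sqrt\varphi-o(1)}$ leaves are necessary.
- With multipliers restricted to $\operatorname{cone}(\mathcal U)$, the root bound is at most $LP+2e^{-n}$. Thus Theorem 2 of [4], which states that this restriction does not weaken the bound, fails on almost all of these instances.

The constants have a simple explanation. A good robust tree arises from a minimum spanning tree by cheap edge swaps that make all scenario costs almost equal. About $n^{k-1}$ candidates are needed before one is balanced well enough. The unconstrained subproblem may carry out the two halves of a swap separately, each at half the price, which squares the number of candidates. The logarithm of this number grows like the square root of the budget, so a quarter of the budget suffices.

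Section 2 defines the bounds, gives a counterexample with three variables to the restriction of multipliers, and proves the rounding theorem. Section 3 applies the latter to spanning trees; the main results are Theorems 2 and 3.

## 2 The Lagrangean Decomposition Bound

We identify a node of a branch and bound-tree with the face $F$ of $[0,1]^E$ given by its fixed variables, and write $X_F=X\cap F$. The decomposition of [4] yields the bounds

$$LD_F(\lambda)=\min_{x\in F\cap\{0,1\}^E}\big(f(x)-\lambda^\top x\big)+\min_{y\in X_F}\lambda^\top y,\qquad LD_F=\max_{\lambda\in\mathbb R^E}LD_F(\lambda).$$

Let $\hat f(x)$ be the least value of $\sum_i\alpha_if(x^i)$ over all representations of $x$ as a convex combination $\sum_i\alpha_ix^i$ of binary vectors. Linear programming duality gives

$$LD_F=\min_{x\in\operatorname{conv}(X_F)}\hat f(x)\ \ge\ \min_{x\in\operatorname{conv}(X_F)}f(x)=:LP_F; \tag{1}$$

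see [12] or Lemma 1 of [4]. Both bounds are $+\infty$ if $X_F$ is empty. At the root we omit the index $F$.

For $0<\varphi\le1$, let $S_{LD}(\varphi)$ be the least number of leaves in a tree that branches on single variables and whose leaves $F$ all satisfy

$$LD_F\ge LP+\varphi\,(OPT-LP).$$

Define $S_{LP}(\varphi)$ in the same way using $LP_F$. Every implementation of the approach needs at least $S_{LD}(1)$ leaves, even if it is given an optimal solution in advance.

### 2.1 Restricting the Multipliers

According to Theorem 2 of [4], it suffices to maximize over $\lambda\in\operatorname{cone}(\mathcal U)$ under a Slater condition. This condition is shown there to hold if the cone is polyhedral or if $X$ fixes no variable. The following example has both properties.

**Example 1.** Let $X$ consist of the three unit vectors in $\mathbb R^3$, and let $c_1=(2,0,2)$ and $c_2=(0,1,2)$. Every binary $x$ satisfies $f(x)\ge x_1+x_2+x_3$, so $\lambda=(1,1,1)$ gives $LD(\lambda)=1=OPT$.

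Now let $\lambda=\nu_1c_1+\nu_2c_2$ with $\nu\ge0$ and $s=\nu_1+\nu_2$. The vectors $0$ and $(0,0,1)$ show that the first subproblem has value at most $\min\{0,2-2s\}$. The second has value at most $\min\{2\nu_1,\nu_2\}\le 2s/3$. Hence $LD(\lambda)\le2/3$.

The proof in [4] would need $\hat f$ to be monotone along the dual cone of $\operatorname{cone}(\mathcal U)$. The function $f$ has this property, but $\hat f$ need not inherit it. We therefore allow arbitrary multipliers from now on.

### 2.2 The Unconstrained Problem with Random Data

The function $f$ is linear on the subspace where all scenario costs agree. A point $x$ in this subspace thus satisfies $\hat f(x)\approx f(x)$ if it is an average of binary vectors close to the subspace. We show that this follows from an entropy condition.

Let $h(p)=-p\log p-(1-p)\log(1-p)$, with natural logarithms, and put $H(x)=\sum_ih(x_i)$. We write $|\cdot|$ for the Euclidean norm. For $K\ge1$, a random vector in $\mathbb R^q$ is *$K$-bounded* if its norm is at most $K$ and it has a density bounded by $K$.

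In this subsection, $D$ is a $q\times N$ matrix with independent $K$-bounded columns $D_i$, where $q$ and $K$ are fixed and $N$ is large. Throughout the paper, $c$ and $C$ denote positive constants that depend only on the fixed parameters and may change from line to line.

**Lemma 1.** *For every $\alpha>0$ there is $\kappa>0$ such that the following holds with probability at least $1-e^{-N}$. For every $t\in\mathbb R^q$ with $0<|t|\le e^{(q+2)N}$, fewer than $\alpha N$ indices $i$ satisfy*

$$\operatorname{dist}(t^\top D_i,2\pi\mathbb Z)\le\kappa\min\{1,|t|\}.$$

*In this case, for every set $J$ of at least $2\alpha N$ indices,*

$$\Big\{\sum_{i\in J}d_iD_i \ \Big|\ d\in[-1,1]^J\Big\}\supseteq\{z\mid |z|\le\alpha\kappa N\}. \tag{2}$$

*Proof.* For fixed $t$ with $|t|\ge1/K$, the event $\operatorname{dist}(t^\top D_i,2\pi\mathbb Z)\le2\kappa$ confines $D_i$ to $O(|t|)$ slabs of width $4\kappa/|t|$ within a fixed ball. It therefore has probability at most $C\kappa$. It occurs for at least $\alpha N$ indices with probability at most $2^N(C\kappa)^{\alpha N}$.

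The range $1/K\le|t|\le e^{(q+2)N}$ has a $\kappa/K$-net of size $O(\kappa^{-q}e^{q(q+2)N})$. For small $\kappa$, a union bound proves the first claim in this range. If $|t|<1/K$, the distance equals $|t^\top D_i|$, and the claim follows by rescaling $t$.

Finally, $\sum_{i\in J}|t^\top D_i|\ge\alpha\kappa N$ for every unit vector $t$. This sum is the support function of the left-hand side of (2). □

**Theorem 1.** *Fix $\varepsilon>0$ and let $0\le L\le N$. With probability at least $1-2e^{-N}$, every $x\in[0,1]^N$ with $H(x)\ge qL+\varepsilon N$ satisfies*

$$x\in\operatorname{conv}\big\{y\in\{0,1\}^N \ \big|\ \|D(y-x)\|_\infty\le e^{-L}\big\}.$$

The term $qL$ is best possible: for $x=(\frac12,\dots,\frac12)$, the expected number of such $y$ is $O(e^{H(x)-qL})$.

*Proof.* Assume $\varepsilon\le1$ and put $\sigma=e^{-L}/4$. Choose $0<\gamma\le\varepsilon/4$ such that $h$ varies by at most $\varepsilon/8$ on intervals of length $\gamma$. A *test* consists of

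- disjoint index sets $J_1,J_2,J_3$ with union $J$, where $|J_2|\ge\gamma\varepsilon N/10$ and $|J_3|=\lceil\sqrt N\rceil$;
- a vector $p\in[\gamma/3,1-\gamma/3]^J$ with $H(p_{J_1})\ge qL+\varepsilon N/2$;
- a vector $\bar w\in\mathbb R^{J_1}$ with $\|\bar w\|_1\le1$.

All entries of $p$ and $\bar w$ must be multiples of $N^{-2}$, so there are $e^{O(N\log N)}$ tests. The matrix $D$ *passes* the test if for every $|z|\le\sqrt N$ there is $y\in\{0,1\}^J$ with

$$\bar w^\top(y-p)_{J_1}\ge-\gamma/8\qquad\text{and}\qquad\|D_J(y-p)-z\|_\infty\le2\sigma. \tag{3}$$

Fix a test. Steps 1–3 bound by $e^{-\Omega(N^{5/4})}$ the probability that $D$ fails it while satisfying Lemma 1 for $\alpha=\gamma\varepsilon/20$. Hence all tests are passed with probability at least $1-2e^{-N}$. Step 4 derives the theorem from this.

*Step 1: the columns in $J_1$ produce few collisions.* Let $Y_i$ be independent Bernoulli variables with means $p_i$, and let $U$ be independent and uniform in $[-\sigma,\sigma]^q$. Split $J_1$ into $B\le N^{3/4}$ blocks of sizes between $N^{1/4}$ and $3N^{1/4}$. Let $H_j$ be the entropy of $p$ on block $j$. Call an outcome of $Y$ on this block *typical* if its probability is at most

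$$\pi_j=\min\{1,\exp(-H_j+\varepsilon N^{1/4}/4)\}.$$

By Hoeffding's inequality, all blocks are typical with probability $1-o(1)$.

For given $D$, consider $U+\sum_i(Y_i-p_i)D_i$, summed over the first $j$ blocks. Let $g_j$ be its density on the event that these blocks are typical, without renormalization. Then $\|g_0\|_2^2=2^qe^{qL}$ and $\|g_j\|_2\le\|g_{j-1}\|_2$. Moreover,

$$\|g_j\|_2^2=\sum_{y,y'}\Pr(y)\Pr(y')\,A\big(D(y-y')\big),\qquad A(z)=\int g_{j-1}(s)\,g_{j-1}(s+z)\,ds,$$

where $y,y'$ range over the typical outcomes on block $j$.

The terms with $y=y'$ contribute at most $\pi_j\|g_{j-1}\|_2^2$. For $y\ne y'$, the vector $D(y-y')$ has density at most $K$, given the columns of earlier blocks. As $\int A\le1$, these terms have total conditional expectation at most $K$. Thus

$$\|g_j\|_2^2\le\pi_j\|g_{j-1}\|_2^2+e^{\sqrt N}$$

fails with conditional probability at most $Ke^{-\sqrt N}$. The probability that it fails for more than $\varepsilon N^{3/4}/12$ blocks is $e^{-\Omega(N^{5/4})}$. Otherwise, the failing blocks carry entropy at most $\varepsilon N/4$, so the product of the remaining $\pi_j$ is at most $e^{-qL}$. We may therefore assume

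$$\|g_B\|_2^2\le2^q+Ne^{\sqrt N}\le e^{2\sqrt N}.$$

*Step 2: adding $J_2$ covers almost all targets.* Let $g\le g_B$ be obtained by restricting further to the events

$$\bar w^\top(Y-p)_{J_1}\ge-\gamma/8\qquad\text{and}\qquad|D_{J_1}(Y-p)_{J_1}|\le C\sqrt N.$$

The first has probability at least $\gamma/9$ by Markov's inequality, since its left-hand side has mean zero and is at most one. The second fails with probability at most $K^2/C^2$. For large $C$, the function $g$ thus has mass at least $\gamma/10$, and its support has radius $O(\sqrt N)$.

Let $S=\sum_{i\in J_2}(Y_i-p_i)D_i$ have covariance matrix $\Sigma$ and characteristic function $\chi$. By Lemma 1, all eigenvalues of $\Sigma$ are $\Theta(N)$, and for $|t|\le e^{(q+2)N}$ we have

$$|\chi(t)|^2=\prod_{i\in J_2}\big(1-2p_i(1-p_i)(1-\cos t^\top D_i)\big)\le e^{-cN\min\{1,|t|^2\}}. \tag{4}$$

Write the convolution of $g$ with the law of $S$ as $g_{\rm lo}+g_{\rm hi}$, where $g_{\rm lo}$ collects the frequencies $|t|\le1$.

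We claim that $\|g_{\rm hi}\|_2^2\le e^{-cN}$. For frequencies up to $e^{(q+2)N}$, this follows from (4), Step 1, and Plancherel's identity. For larger ones, we use that the Fourier transform of $g$ is bounded in modulus by that of $U$, hence by $\prod_j\min\{1,1/(\sigma|t_j|)\}$. These frequencies contribute $O(\sigma^{-q-1}e^{-(q+2)N})=O(e^{-N})$.

Next, $g_{\rm lo}=g*\psi$, where $\psi$ is the inverse Fourier transform of $\chi$ restricted to the unit ball. For $|t|\le N^{-2/5}$, Taylor expansion gives $\chi(t)=(1+O(N^{-1/5}))e^{-t^\top\Sigma t/2}$. Together with (4), this shows that $\psi$ differs from the centered normal density with covariance $\Sigma$ by $o(N^{-q/2})$, uniformly. Hence $g_{\rm lo}\ge cN^{-q/2}$ on the ball of radius $4K\sqrt N$.

Consider the vectors $D_{J_1\cup J_2}(y-p)$ with $y\in\{0,1\}^{J_1\cup J_2}$ satisfying the first condition in (3). Let $R$ be the set of points in this ball at $\|\cdot\|_\infty$-distance more than $\sigma$ from all of them. On $R$ we have $g_{\rm hi}=-g_{\rm lo}$ almost everywhere, so $\operatorname{vol}(R)\le e^{-cN}$.

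*Step 3: adding $J_3$ covers all targets.* The set $R$ depends only on the columns in $J_1\cup J_2$. Condition on any outcome of these columns with $\operatorname{vol}(R)\le e^{-cN}$. There are $e^{O(N)}$ points $z'\in\sigma\mathbb Z^q$ with $|z'|\le3K\sqrt N$. For each of them, the probability that $z'-D_i\in R$ for all $i\in J_3$ is at most $(Ke^{-cN})^{\sqrt N}$. Except with probability $e^{-\Omega(N^{3/2})}$, this happens for no $z'$.

Given $z$, choose $z'$ within $\|\cdot\|_\infty$-distance $\sigma$ of $z+D_{J_3}p_{J_3}$, and then $i\in J_3$ with $z'-D_i\notin R$. Let $y_{J_3}$ be the $i$-th unit vector. The definition of $R$ supplies the other entries of a vector $y$ satisfying (3).

*Step 4: separation.* Suppose that all tests are passed, and let $H(x)\ge qL+\varepsilon N$. Given $w\in\mathbb R^N$, it suffices to find a binary $y$ with $\|D(y-x)\|_\infty\le4\sigma$ and $w^\top(y-x)\ge0$.

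Let $J=\{i\mid\gamma\le x_i\le1-\gamma\}$. By duality,

$$\max\{w_J^\top d\mid D_Jd=0,\ d\in[-1,1]^J\}=\min_{\nu\in\mathbb R^q}\|(w-D^\top\nu)_J\|_1.$$

Take optimal $d$ and $\nu$, and put $w'=w-D^\top\nu$. After scaling $w$, we may assume that $(w'_J)^\top d=\|w'_J\|_1\in\{0,1\}$.

Obtain $p$ by rounding $x_J+\gamma d/2$ to multiples of $N^{-2}$. Then $H(p)\ge H(x)-\varepsilon N/8$, and in particular $|J|\ge\varepsilon N$. Let $J_2\cup J_3$ consist of the $\lfloor\gamma|J|/8\rfloor$ indices in $J$ with smallest $|w'_i|$, and let $J_1$ be the rest of $J$. Round $w'_{J_1}$ toward zero to obtain $\bar w$. This defines a test. Any $y$ satisfying the first condition in (3) has $(w'_J)^\top(y-x_J)\ge0$: either $w'_J=0$, or this expression is at least

$$(\gamma/2-N^{-2})-(\gamma/8+N^{-1})-\gamma/8.$$

On the complement $I$ of $J$, maximize $w'_I$ over $\{x'\in[0,1]^I\mid D_Ix'=D_Ix_I\}$. An optimal vertex has at most $q$ fractional entries. Rounding them according to the signs of $w'$ gives a binary $y_I$ with $(w'_I)^\top(y_I-x_I)\ge0$ and $|D_I(y_I-x_I)|\le qK$.

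Finally, choose $y_J$ by (3) for

$$z=2\sigma\operatorname{sign}(\nu)-D_J(p-x_J)-D_I(y_I-x_I),$$

which has norm $O(1)$. Then each coordinate of $D(y-x)$ lies within $2\sigma$ of the corresponding coordinate of $2\sigma\operatorname{sign}(\nu)$. It follows that $\|D(y-x)\|_\infty\le4\sigma$ and $\nu^\top D(y-x)\ge0$. Hence $w^\top(y-x)\ge0$. □

## 3 The Minimum Spanning Tree Problem with Random Scenarios

From now on, $X$ is the set of spanning trees of the complete graph with $n$ vertices and $m=\binom n2$ edges. The costs $c_{j,e}=t_e\xi_{j,e}$ are distributed as in the introduction, with fixed $k\ge2$ and $0<\delta<1$. For $k=2$, this is the model of Section 3.3 of [4] with deviations below 100%, rescaled and read with continuous uniform distributions. We identify trees with their incidence vectors and put

$$q=k-1,\qquad\ell=\log n.$$

An event holds *with high probability* (whp) if its probability tends to one. A quantity is *negligible* if it is $O(\ell^{-C})$ for every $C$.

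We use two exchange properties of matroid bases, both due to Brualdi [7]. For spanning trees $T,T'$, the set $T\triangle T'$ can be partitioned into pairs $(e,e')$ such that each $T-e+e'$ is a tree. Moreover, every edge of $T\triangle T'$ belongs to a pair $e\in T\setminus T'$, $e'\in T'\setminus T$ for which both $T-e+e'$ and $T'-e'+e$ are trees.

### 3.1 A Fixed Combination of Scenarios

For a probability vector $\mu\in\mathbb R^k$, consider the edge weights $\omega=\sum_j\mu_jc_j$. Let $T$ be the minimum spanning tree and $W=\omega^\top T$ its weight. Let $\xi_e=(\xi_{j,e})_j$ and $\mu_0=(1/k,\dots,1/k)$, and define

$$\rho=\rho(\mu)=\mathbb E\Big[\frac1{\mu^\top\xi_e}\Big],\qquad\tau_e=n\rho\,\omega_e,\qquad u=\frac{2}{\rho(\mu_0)\,n^2}.$$

The density of $\omega_e$ is at most $\rho$, with equality on $[0,1-\delta]$. For $s=o(n)$, the edges with $\tau_e\le s$ thus form a random graph $G(n,s/n)$. We call $\mu$ *central* if $|\mu-\mu_0|\le\ell^4/\sqrt n$.

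The imbalance between scenarios is measured by the matrix $D$ with columns $D_e=n(c_{j,e}-c_{k,e})_{j\le q}$. We write $b=DT$. For central $\mu$, all $\mu_j$ are at least $1/(2k)$, so every $x$ satisfies

$$\frac{\|Dx\|_\infty}{2kn}\le f(x)-\omega^\top x\le\frac{2\|Dx\|_\infty}{n}. \tag{5}$$

Given all weights, the vectors $\xi_e$ remain independent. If $\omega_e\le1-\delta$, the conditional density of $\xi_e$ is proportional to $1/\mu^\top\xi_e$ on $[1-\delta,1+\delta]^k$. For these edges,

$$D_e=\tau_e\eta_e,\qquad\eta_e=\frac{(\xi_{j,e}-\xi_{k,e})_{j\le q}}{\rho\,\mu^\top\xi_e}, \tag{6}$$

where the $\eta_e$ are conditionally independent, identically distributed, and $C$-bounded. The density bound holds because the linear map $\xi\mapsto((\xi_j-\xi_k)_{j\le q},\mu^\top\xi)$ has determinant $\pm1$ and $\mu^\top\xi\in[1-\delta,1+\delta]$.

An *exchange* is a pair $e\in T$, $e'\notin T$ such that $T-e+e'$ is a tree. Its *cost* is $(\omega_{e'}-\omega_e)/u$. Let $e'_1,\dots,e'_M$ be the non-tree edges that occur in an exchange of cost at most $\ell^3$, and let $e_i$ be the heaviest edge on the tree path joining the ends of $e'_i$. We call the pairs $(e_i,e'_i)$ *swaps* and denote their costs by $r_i$.

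For any edge $e$, let $\theta_e$ be the least possible maximum weight on a path that joins the ends of $e$ and avoids $e$. Then $\theta_e$ is independent of $\omega_e$, and the cheapest exchange involving $e$ costs $|\omega_e-\theta_e|/u$.

Given $T$ and the weights of its edges, the other weights are independent and merely conditioned on $\omega_e>\theta_e$. This follows from the cycle criterion for minimum spanning trees; compare Aldous et al. [2]. If $\tau_e\le\ell^2$ on $T$, each non-tree edge therefore gives a swap of cost at most $s\le\ell^3$ independently, with probability

$$\frac{\rho us}{1-\rho\theta_e}=(1+o(1))\,\rho us. \tag{7}$$

**Lemma 2.** *Uniformly in $\mu$ and in $K\in[8,\ell^{1/5}]$, the following statements hold with probability $1-O(n^{-C})$ for every $C$.*

*(a) All edges of $T$ have $\tau_e\le\ell^2$, and at least $n/2$ of them have $\tau_e\ge1/2$.*

*(b) We have $M=O(\ell^3)$, and each interval of length $2u\ell^3$ contains $O(\ell^3)$ weights.*

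*(c) Each edge of $T$ is the heaviest edge of at most $n^{1.6}$ paths in $T$.*

*(d) The edges with $\tau_e\le1/2$ connect at most $n^{1.6}$ pairs of vertices.*

*(e) The edges with $\tau_e\le K$ connect all but at most $e^{2-K/2}n^2$ pairs of vertices.*

*Proof.* In $G(n,K/n)$, the expected number of sets of $s\le n/2$ vertices with no leaving edge is at most $((en/s)e^{-K/2})^s$. Summing over $s\ge e^{2-K/2}n$ shows that, with the stated probability, one component contains all but $e^{2-K/2}n$ vertices. This proves (e). The same estimate, summed over $s\ge1$, shows that $G(n,\ell^2/n)$ is connected. The rest of (a) and (b) follows from Chernoff bounds and (7).

Now explore $G(n,p)$ from $j\in\{1,2\}$ starting vertices. By the standard exploration argument [3], their components have total size $s$ with probability at most $\Pr[\operatorname{Bin}(n-j,(1-p)^s)=n-s]$. By Hoeffding's inequality, we may thus assume

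$$|1-s/n-(1-p)^s|\le n^{-0.45}$$

whenever $s$ is the size of a component or of a union of two components. For $p=1/(2n)$ this forces $s\le2n^{0.55}$, proving (d).

Applying the inequality to the sizes $s,s'$ of two components and to $s+s'$ yields $ss'\le3n^{1.55}$. This holds for every $p$. Since $G(n,j/m)$ has exactly $j$ edges with probability at least $1/(m+1)$, the bound also holds for the graph of the $j$ lightest edges, simultaneously for all $j$. When Kruskal's algorithm joins components of sizes $s$ and $s'$, the new edge is heaviest on exactly $ss'$ tree paths. This proves (c). □

**Lemma 3.** *For every $\varepsilon>0$ there is a constant $K$ such that the following statements fail with negligible probability, uniformly over central $\mu$.*

*(i) The edges $e_i$ are distinct, and every exchange of cost at most $\ell^3$ is a swap.*

*(ii) All swaps have $1/2\le\tau_{e_i}\le\ell^{1/5}$.*

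*(iii) For $\ell^{1/5}\le s\le\ell^3$, at most $(1+\varepsilon)s$ swaps have $r_i\le s$, and at least $(1-\varepsilon)s$ swaps have both $r_i\le s$ and $\tau_{e_i}\le K$.*

*Proof.* Condition on $T$ and its weights, assuming what Lemma 2 says about them. As $\mu$ is central, the probability in (7) is $(2+o(1))s/n^2$. Then (ii) follows from Lemma 2(d), (e) and a union bound. Statement (iii) follows from Lemma 2(e) with a large constant $K$ and Chernoff bounds for integer $s$.

By Lemma 2(b) and (c), there are $O(\ell^3n^{3.6})$ pairs of non-tree edges whose values $\theta$ differ by at most $u\ell^3$. Each pair gives two swaps with probability $O(\ell^6/n^4)$. Hence the event $\mathcal E$ that $|\omega_{e_i}-\omega_{e_j}|>u\ell^3$ for all $i\ne j$ fails with probability $O(\ell^9n^{-0.4})$.

Now remove the conditioning, and let $M'$ count the tree edges that occur in an exchange of cost at most $\ell^3$. As $\theta_e$ is independent of $\omega_e$, we have $\mathbb EM'\le m\rho u\ell^3$. On the other hand, (7) and Lemma 2 give

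$$\mathbb E[M\mathbf 1_{\mathcal E}]\ge m\rho u\ell^3-O(\ell^{12}n^{-0.4}).$$

Since $M'\ge M$ on $\mathcal E$, both $\mathcal E$ and $M'=M$ hold except with probability $O(\ell^{12}n^{-0.4})$. In that case, any exchange of cost at most $\ell^3$ has the form $(e_j,e'_i)$. From $\omega_{e_j}\le\omega_{e_i}\le\omega_{e'_i}\le\omega_{e_j}+u\ell^3$ we get $i=j$. □

Under (i), any set of swaps can be carried out simultaneously. Indeed, if we perform them by decreasing weight of $e_i$, the tree path of each $e'_i$ is still intact when its turn comes.

For $y\in[0,1]^M$, let $T(y)$ arise from $T$ by setting coordinate $e'_i$ to $y_i$ and coordinate $e_i$ to $1-y_i$. Let $\Delta$ be the matrix with columns $\Delta_i=D_{e'_i}-D_{e_i}$. Then

$$T(y)\in\operatorname{conv}(X),\qquad\omega^\top T(y)=W+u\,r^\top y,\qquad DT(y)=b+\Delta y. \tag{8}$$

### 3.2 The Optimal Combination of Scenarios

By the minimax theorem, $LP=\max_\mu W(\mu)$. Let $\mu^*$ be a maximizer. A *grid point* is a probability vector with entries in $\frac1n\mathbb Z$. Choose a grid point $\hat\mu$ with $\|\hat\mu-\mu^*\|_\infty\le1/n$.

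Since $\hat\mu$ depends on the data, Lemma 3 does not apply to it directly. To deal with this, let $\mathcal I_\mu$ denote the information consisting of all weights $\omega_e$ and the vectors $D_e$ of the swap edges. Let $\mathcal B\subset\mathbb R^q$ be the ball of radius $\ell^6$ around the origin.

**Lemma 4.** *(i) Whp, $\hat\mu$ is central and $b(\hat\mu)\in\mathcal B$.*

*(ii) For each central grid point $\mu$, let $Q_\mu\subseteq\mathcal B$ be a set determined by $\mathcal I_\mu$. If $\mathbb E\operatorname{vol}(Q_\mu)$ is uniformly negligible, then whp $b(\hat\mu)\notin Q_{\hat\mu}$. In particular, a property determined by $\mathcal I_\mu$ that fails with uniformly negligible probability holds whp at $\hat\mu$.*

*(iii) Whp, $|b(\hat\mu)|\le\sqrt\ell$ and $0\le LP-W(\hat\mu)\le Cu\sqrt\ell$.*

*Proof.* (i) We may assume Lemma 2(a) and (b) at all $O(n^q)$ grid points. The function $\rho$ is symmetric, and its Hessian $2\mathbb E[\xi_e\xi_e^\top/(\mu^\top\xi_e)^3]$ is uniformly positive definite. Hence

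$$(\mu-\mu_0)^\top\nabla\rho(\mu)\ge c|\mu-\mu_0|^2.$$

Consider the vector of scenario costs $g_\mu=(c_j^\top T)_j=\sum_{e\in T}\omega_e\xi_e/\mu^\top\xi_e$. Given the weights, its summands are independent and have norm $O(\ell^2/n)$. Its conditional mean is $-W\nabla\rho/\rho$, and $W\ge c$ by Lemma 2(a). By Hoeffding's inequality, whp every grid point satisfies

$$(\mu-\mu_0)^\top g_\mu\le-c|\mu-\mu_0|^2+|\mu-\mu_0|\,\ell^3/\sqrt n.$$

We also have $(\mu^*-\mu)^\top g_\mu\ge W(\mu^*)-W(\mu)\ge0$. Take a grid point $\mu$ nearest to $(\mu_0+\mu^*)/2$. Then $\mu^*-\mu=\mu-\mu_0+O(1/n)$, so the left-hand side above is at least $-O(\ell^2/n)$. Thus $|\mu-\mu_0|=O(\ell^3/\sqrt n)$. It follows that $\hat\mu$ is central and that $\mu^*$ has positive entries.

Let $\omega,T,b$ now refer to $\hat\mu$, and let $\omega^*$ be the weights for $\mu^*$. Note that $\omega^*_e=(1+O(1/n))\omega_e$. By complementary slackness, some convex combination $x^*$ of $\omega^*$-minimal trees has $Dx^*=0$.

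Let $T'$ be one of these trees. By the second exchange property, each edge of $T\triangle T'$ lies in an exchange $(e,e')$ with $\omega^*_{e'}\le\omega^*_e$. The cost of this exchange is at most $C\tau_e\le\ell^3$. By Lemma 2, the set $T\triangle T'$ therefore has $O(\ell^3)$ edges, each with $|D_e|=O(\ell^2)$. Hence $|b|=|D(T-x^*)|=O(\ell^5)$.

(ii) A sum of $N$ independent vectors in $\mathbb R^q$ with densities at most $C$ has density at most $C(e/N)^{q/2}$, by a result of Bobkov and Chistyakov [5]. Under Lemma 2(a) and (b), at least $n/3$ edges of $T$ belong to no swap and have $\tau_e\ge1/2$. By (6), the density of $b$ given $\mathcal I_\mu$ is then $O(n^{-q/2})$.

There are $O(\ell^{4q}n^{q/2})$ central grid points, so a union bound proves the first claim. For the second, take $Q_\mu=\mathcal B$ if the property fails and $Q_\mu=\emptyset$ otherwise.

(iii) By (ii), Lemma 3 holds at $\hat\mu$. The exchanges found in (i) are therefore swaps of cost $O(\ell^{1/5})$. There are $O(\ell^{1/5})$ such swaps, each with $|\Delta_i|=O(\ell^{1/5})$. Hence $|b|=O(\ell^{2/5})$. Finally,

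$$LP-W(\hat\mu)\le(\mu^*-\hat\mu)^\top g_{\hat\mu}=\frac1n\sum_{j\le q}(\mu^*_j-\hat\mu_j)\,b_j=O(u|b|).\qquad\square$$

In all statements below, $W$ means $W(\hat\mu)$. For a constant $a>0$, put

$$G(a)=\frac{3a^2\ell^2}{\pi^2},\qquad\beta(a)=\frac{\pi^2}{6a\ell}.$$

The swap costs behave like $1,2,3,\dots$, so about $n^a$ sets of swaps fit into the budget $G(a)$. This is the classical growth rate of partitions into distinct parts. We need it in the form of the following identities, where $\beta=\beta(a)$ and $p(s)=1/(1+e^{\beta s})$:

$$\int_0^\infty\!\log(1+e^{-\beta s})\,ds=\beta G(a)=\frac{a\ell}2,\qquad\int_0^\infty\! s\,p(s)\,ds=G(a),\qquad\int_0^\infty\! h(p(s))\,ds=a\ell. \tag{9}$$

### 3.3 Constructing Small Branch and Bound-Trees

We branch on $e'_1,e'_2,\dots$ in a fixed order. The multipliers charge half the cost of each undecided swap to each of its two edges.

**Lemma 5.** *Fix $a,\varepsilon>0$. The following statements hold whp.*

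*(i) If $a<q$, then $OPT\ge W+uG(a)$.*

*(ii) If $a<q/2$, then $LD\ge W+uG(a)$.*

*(iii) There is a branch and bound-tree with at most $n^{\max\{0,a-q/2\}+\varepsilon}$ leaves, each of which satisfies $LD_F\ge\min\{OPT,\,W+uG(a)\}$.*

*Proof.* We may assume that $\varepsilon$ is small. Write $G=G(a)$ and $\beta=\beta(a)$. We argue at a central grid point satisfying Lemma 3 with a sufficiently small parameter, and pass to $\hat\mu$ by Lemma 4(ii). Integration by parts, Lemma 3(iii), and (9) give

$$Z:=e^{\beta G}\prod_{i=1}^M(1+e^{-\beta r_i})\le n^{a+\varepsilon/4}.$$

Let $P=\ell^3/4$ and $\bar r_i=\min\{r_i,P\}$. For binary $x$, put $z_e=|x_e-T_e|$, and for $0\le j\le M$ define

$$\Phi_j(x)=\sum_{i\le j}\big(\bar r_iz_{e'_i}+P|z_{e_i}-z_{e'_i}|\big)+\sum_{i>j}\frac{\bar r_i}2(z_{e_i}+z_{e'_i})+P\sum_{e\text{ in no swap}}z_e.$$

If $x$ is a tree, its difference from $T$ splits into disjoint exchanges. Among these, a swap increases $\Phi_j$ by $\bar r_i\le r_i$. Any other exchange increases it by at most $4P=\ell^3$, which is less than its cost. Hence

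$$\omega^\top x\ge W+u\Phi_j(x)\qquad\text{for all }x\in X. \tag{10}$$

Since $P>2G$, a binary vector with $\Phi_j(x)\le G$ differs from $T$ only on edges of swaps with $\bar r_i=r_i$. It also satisfies $z_{e_i}=z_{e'_i}$ for $i\le j$.

(i) Let $x$ be a tree with $f(x)<W+uG$. By (5) and (10), it has the form $T(y)$ with $r^\top y\le G$ and $\|b+\Delta y\|_\infty\le\ell^3/n$. At most $Z$ binary vectors $y$ satisfy $r^\top y\le G$. The values of $b$ for which such a tree can exist thus have volume at most $Z(2\ell^3/n)^q$, which is negligible.

(ii), (iii) Let $F$ be the node that fixes $e'_1,\dots,e'_j$ to $y_1,\dots,y_j$. On the vertices of $F$, the function $\Phi_j$ agrees with an affine function. Choosing $\lambda$ as the linear part of $\omega^\top x-u\Phi_j(x)$ and using (10), we obtain

$$LD_F\ge W+\min_{x\in F\cap\{0,1\}^E}\big(f(x)-\omega^\top x+u\Phi_j(x)\big). \tag{11}$$

Call $F$ *alive* if one of its vertices $x$ has $\Phi_j(x)\le G$ and $\|Dx\|_\infty\le\ell^3/n$. If $F$ is not alive, (5) and (11) give $LD_F\ge W+uG$.

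Bounding the indicator of $\Phi_j\le G$ by $e^{2\beta(G-\Phi_j)}$ shows that at most $Z_F^2$ vertices of $F$ have $\Phi_j(x)\le G$, where

$$Z_F=\exp\Big(\beta G-\beta\sum_{i\le j}r_iy_i\Big)\prod_{i>j}(1+e^{-\beta r_i}).$$

For each of these vertices, $Dx-b$ is determined by $\mathcal I_\mu$. The values $b\in\mathcal B$ that make $F$ alive therefore have volume at most

$$\min\big\{\operatorname{vol}(\mathcal B),\ Z_F^2(2\ell^3/n)^q\big\}\le\ell^{C}Z_F\,n^{-q/2},$$

where the minimum is bounded by the geometric mean.

On each of the $M+1$ levels, the numbers $Z_F$ add up to $Z$. By Markov's inequality, the values $b\in\mathcal B$ with more than $n^{a-q/2+\varepsilon/2}$ alive nodes have volume at most $\ell^Cn^{-\varepsilon/4}$. Whp they do not occur. If $a<q/2$, this means that no node is alive, which proves (ii).

For (iii), start at the root and branch at every alive node of depth less than $M$. The number of leaves exceeds the number of alive nodes by at most one. It remains to check leaves of depth $M$. There, a vertex $x$ with $\Phi_M(x)\le G$ is a tree $T(y)$ with $\omega^\top x=W+u\Phi_M(x)$. It contributes the value $f(x)\ge OPT$ to the right-hand side of (11). All other vertices contribute at least $W+uG$. □

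### 3.4 A Lower Bound for All Branching Rules

We next construct a large family of trees and show that no node containing many of them has a good bound.

**Lemma 6.** *Fix $0<\varepsilon<a$. Whp there is a family $\mathcal Y$ of at least $n^{a-\varepsilon}$ spanning trees such that every face $F$ has the following properties.*

*(i) If $|\mathcal Y\cap F|\ge n^{\varepsilon}$, then $LP_F<W+uG(a)$.*

*(ii) If $|\mathcal Y\cap F|\ge n^{q/2+\varepsilon}$, then $LD_F<W+uG(a)$.*

*(iii) If $|\mathcal Y\cap F|\ge n^{q+\varepsilon}$, then $OPT<W+uG(a)$.*

*Proof.* Let $a'=a-\varepsilon/3$ and $N=\lceil A\ell\rceil$, and put $p_i=1/(1+e^{\beta(a')i})$ for $i\le N$. By (9) and comparison with Riemann sums, a sufficiently large constant $A\ge1$ gives

$$H(p)\ge(a-2\varepsilon/3)\ell,\qquad\sum_ii\,p_i\le(1+o(1))\,G(a').$$

Fix a central grid point and apply Lemma 3 with a small parameter $\varepsilon'$. Keep only the $N$ cheapest swaps with $\tau_{e_i}\le K$, numbered by increasing cost. Then $r_i\le i/(1-\varepsilon')+\ell^{1/5}$, so $r^\top p\le G(a)-c\ell^2$ if $\varepsilon'$ is small enough.

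Condition on the weights. By (6), the $2N$ vectors $D_{e_i},D_{e'_i}$ are independent and $C$-bounded, and so are the $N$ vectors $\Delta_i$. The latter have means $O(\ell^3/n)$. Choose $0<\gamma<1/2$ with $h(\gamma)+\gamma<\varepsilon/(2A)$. Except with negligible probability:

- $|\Delta p|\le\ell^{3/5}$, by Hoeffding's inequality;
- property (2) holds for $\Delta$ with $\alpha=\gamma/2$;
- Theorem 1 holds, with $L=\ell$ and parameter $\varepsilon/(5A)$, both for $\Delta$ and for the $2N$ vectors $D_{e_i},D_{e'_i}$.

By Lemma 4, whp all of this is true at $\hat\mu$, and $|b|\le\sqrt\ell$. We fix such an instance.

Draw $y\in\{0,1\}^N$ with independent entries of means $p_i$. By Chebyshev's inequality, with probability $1-o(1)$ the outcome satisfies

$$r^\top y\le G(a)-c\ell^2,\qquad|b+\Delta y|\le3\ell^{3/5}, \tag{12}$$

and has individual probability at most $n^{-a+5\varepsilon/6}$. Thus at least $n^{a-\varepsilon}$ vectors $y$ satisfy (12). Let $\mathcal Y$ consist of the corresponding trees $T(y)$.

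Suppose that $F$ contains $n^s$ members of $\mathcal Y$, where $s\ge\varepsilon$, and let $\bar x$ be the average of their vectors $y$. Then $\bar x$ satisfies (12), and $H(\bar x)\ge s\ell$ by subadditivity of entropy. By the choice of $\gamma$, at least $\gamma N$ entries of $\bar x$ lie in $[\gamma,1-\gamma]$. By (2), we can change these entries by $O(\ell^{-2/5})$ each to obtain $x\in[0,1]^N$ with

$$b+\Delta x=0,\qquad r^\top x\le G(a)-c\ell^2,\qquad H(x)\ge(s-o(1))\ell.$$

No integer entry has changed, so $T(x)\in\operatorname{conv}(X)\cap F=\operatorname{conv}(X_F)$. By (5) and (8), we have $f(T(x))=W+u\,r^\top x$. This proves (i).

For (ii), note that $T(x)$ has the entries $x_i$ and $1-x_i$ on the $2N$ swap edges and is binary elsewhere. Its entropy is therefore $2H(x)\ge(q+\varepsilon)\ell$. As $DT(x)=0$, Theorem 1 writes $T(x)$ as a convex combination of vectors $x'\in\{0,1\}^E$ with $\|Dx'\|_\infty\le1/n$. By (1) and (5),

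$$LD_F\le\hat f(T(x))\le W+u\,r^\top x+2/n^2<W+uG(a).$$

For (iii), Theorem 1 applied to $\Delta$ writes $x$ as a convex combination of binary vectors $y$ with $\|b+\Delta y\|_\infty\le1/n$. One of them has $r^\top y\le r^\top x$, and the tree $T(y)$ has value at most $W+u\,r^\top x+2/n^2$. □

### 3.5 The Strength of the Decomposition

**Theorem 2.** *Fix $k\ge2$, $0<\delta<1$, and $0<\varphi\le1$. For the random spanning tree instances above, the following statements hold as $n\to\infty$, where each $o(1)$ tends to zero in probability.*

*(i) The gaps at the root are*

$$OPT-LP=(1+o(1))\,\frac{6(k-1)^2}{\pi^2\rho(\mu_0)}\,\frac{\log^2n}{n^2},\qquad OPT-LD=\Big(\frac34+o(1)\Big)(OPT-LP).$$

*(ii) The smallest trees obtained by branching on variables satisfy*

$$S_{LD}(\varphi)=n^{(k-1)\max\{0,\,\sqrt\varphi-1/2\}+o(1)},\qquad S_{LP}(\varphi)\ge n^{(k-1)\sqrt\varphi-o(1)}.$$

*Proof.* Apply Lemma 5(i) with $a$ slightly below $q$, and Lemma 6(iii) at the root with $a$ slightly above $q$. This gives $OPT-W=(1+o(1))uG(q)$. In the same way, Lemmas 5(ii) and 6(ii) give $LD-W=(1+o(1))uG(q/2)$. By Lemma 4(iii), we have $LP-W=o(u\ell^2)$. Since $G(q/2)=G(q)/4$, statement (i) follows.

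The value to be reached in (ii) is therefore $W+(1+o(1))uG(q\sqrt\varphi)$, and it is at most $OPT$. Lemma 5(iii) with $a$ slightly above $q\sqrt\varphi$ gives the upper bound on $S_{LD}(\varphi)$.

For the lower bounds, apply Lemma 6 with $a$ slightly below $q\sqrt\varphi$. The leaves of any branch and bound-tree partition $\mathcal Y$. A leaf reaching the required value contains fewer than $n^{q/2+\varepsilon}$ members of $\mathcal Y$ under decomposition bounds, and fewer than $n^\varepsilon$ under LP bounds. Hence $S_{LD}(\varphi)\ge n^{a-q/2-2\varepsilon}$ and $S_{LP}(\varphi)\ge n^{a-2\varepsilon}$. □

Finally, we return to the restriction of multipliers from Section 2.1.

**Theorem 3.** *For the same instances, whp*

$$LP\le\max_{\lambda\in\operatorname{cone}(\mathcal U)}LD(\lambda)\le LP+2e^{-n}<LD.$$

*Proof.* The choice $\lambda=\sum_j\mu_j^*c_j$ gives the first inequality, and the last one follows from Theorem 2.

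Condition on the nominal costs and select $N=\lceil n^{3/2}\rceil$ edges with $t_e\ge1/2$, which is possible whp. Their vectors $D_e/n$ are independent, centered, and $C$-bounded, so whp their sum has norm at most $N^{2/3}$. By (2), some $x\in[\frac14,\frac34]^N$ satisfies $\sum_ex_eD_e=0$.

Theorem 1 with $L=n$ now provides a binary vector $y$ that uses at least $N/4$ of these edges and has $\|Dy\|_\infty/n\le e^{-n}$. Its scenario costs differ by at most $2e^{-n}$, and each of them is at least $(1-\delta)N/8\ge2n\ge LP$.

Write $\lambda=s\sum_j\mu_jc_j$ with $s\ge0$ and a probability vector $\mu$. The second subproblem has value at most $s\cdot LP$. If $s\le1$, the zero vector bounds the first subproblem by $0$. If $s>1$, the vector $y$ bounds it by $2e^{-n}-(s-1)LP$. In both cases, $LD(\lambda)\le LP+2e^{-n}$. □

## 4 Conclusion

For the random spanning tree instances considered here, exact Lagrangean decomposition removes a quarter of the integrality gap. With the best branching rule, it proves optimality with $n^{(k-1)/2+o(1)}$ leaves. No choice of multipliers or branching variables improves on either figure. For two scenarios, solving the unconstrained subproblem exactly thus reduces the tree from at least $n^{1-o(1)}$ to $n^{1/2+o(1)}$ leaves. Practically all of the gain at the root comes from multipliers outside the cone of scenarios.

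These results are asymptotic and count nodes rather than running time, so they do not decide which variant is faster at practical sizes. They also do not cover branching on general disjunctions, a growing number of scenarios, or ellipsoidal uncertainty. A natural next case is the shortest path problem on grids. Every detour there changes at least four variables, which suggests that the decomposition closes a still smaller part of the gap.

## Bibliography

[1] Hassene Aissi, Cristina Bazgan, and Daniel Vanderpooten. Min-max and min-max regret versions of combinatorial optimization problems: A survey. *European Journal of Operational Research*, 197(2):427–438, 2009.

[2] David Aldous, Charles Bordenave, and Marc Lelarge. Near-minimal spanning trees: A scaling exponent in probability models. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 44(5):962–976, 2008.

[3] Noga Alon and Joel H. Spencer. *The Probabilistic Method*. Wiley, 4th edition, 2016.

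[4] Frank Baumann, Christoph Buchheim, and Anna Ilyina. A Lagrangean decomposition approach for robust combinatorial optimization. Preprint, Technische Universität Dortmund, 2014.

[5] Sergey G. Bobkov and Gennadiy P. Chistyakov. Bounds on the maximum of the density for sums of independent random variables. *Journal of Mathematical Sciences*, 199(2):100–106, 2014.

[6] Sander Borst, Daniel Dadush, and Dan Mikulincer. Integrality gaps for random integer programs via discrepancy. In *SODA*, 2023. arXiv:2203.11863.

[7] Richard A. Brualdi. Comments on bases in dependence structures. *Bulletin of the Australian Mathematical Society*, 1:161–167, 1969.

[8] Santanu S. Dey, Yatharth Dubey, and Marco Molinaro. Branch-and-bound solves random binary IPs in polytime. In *SODA*, 2021.

[9] Santanu S. Dey, Marco Molinaro, and Jingye Xu. Probabilistic analysis of dual decomposition on random two-stage stochastic binary packing programs. arXiv:2604.23383, 2026.

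[10] Martin E. Dyer and Alan M. Frieze. Probabilistic analysis of the multidimensional knapsack problem. *Mathematics of Operations Research*, 14(1):162–176, 1989.

[11] Andrew V. Goldberg and Alberto Marchetti-Spaccamela. On finding the exact solution of a zero-one knapsack problem. In *STOC*, 1984.

[12] Monique Guignard and Siwhan Kim. Lagrangean decomposition: A model yielding stronger Lagrangean bounds. *Mathematical Programming*, 39:215–228, 1987.

[13] Rebecca Hoberg and Thomas Rothvoss. A Fourier-analytic approach for the discrepancy of random set systems. In *SODA*, 2019.

[14] Narendra Karmarkar, Richard M. Karp, George S. Lueker, and Andrew M. Odlyzko. Probabilistic analysis of optimum partitioning. *Journal of Applied Probability*, 23(3):626–645, 1986.

[15] George S. Lueker. On the average difference between the solutions to linear and integer knapsack problems. In *Applied Probability – Computer Science: The Interface*, volume 1, pages 489–504. Birkhäuser, 1982.
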